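\documentclass[12pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\parindent=0pt
\parskip6pt

\title{Competitive search for a moving target\\ with a history-dependent order of play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several players compete to find a hidden object that moves over finitely many states, and one of them searches in each period. If the searcher is drawn from a fixed distribution with full support, the subgame perfect equilibria are known to be the greedy strategy profiles. We let this distribution depend arbitrarily on past searchers and past searches, and determine exactly when the characterization holds for every motion of the object. From a player's first turn on, his probability of being drawn next must have no drift and must not depend on the state just searched, and no player may be certain to move twice in a row. For orders of play that do not depend on the searches and a Markovian object, we also bound how far the characterization can fail. With period-dependent probabilities, the worst-case gain from leaving a greedy profile, over all finite Markov chains, is exactly half the range of the deviator's future probabilities.\medskip

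\noindent
{\bf Keywords:} Search game; Greedy strategy; Subgame perfect equilibrium; Martingale; Exchangeability.
\end{abstract}

\section{Introduction}

We study a game in which an unobserved object moves over a finite set of states. In each period one player, out of finitely or countably many, is drawn to be active and inspects one state. The first player to find the object wins. A strategy is greedy if it always inspects a most likely state. Duvocelle, Flesch, Shi and Vermeulen \cite{DFShV} proved that, if two or more players are drawn with fixed positive probabilities, then the subgame perfect equilibria coincide with the greedy strategy profiles. They noted that their proof does not cover period-dependent probabilities, and posed history-dependent probabilities as an open problem.

Our main result, Theorem \ref{main}, identifies all history-dependent rules for drawing the active player under which the two sets coincide for every motion of the object. Once a player has been active, his probability of being drawn next must be a martingale that does not react to the state just searched. In addition, the active player must never be sure to be drawn again in the next period. This class contains P\'olya urns, unknown probabilities that are learned during play, and rules with an endless stream of new players. The argument of \cite{DFShV} rests on individual guarantees that add up to one. Here the corresponding guarantee is available only to players who have already moved, so we track their total surplus instead and show that it vanishes.

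Our second result, Theorem \ref{bounds}, concerns all rules that do not depend on the searches. It bounds the distance of equilibrium actions from greedy ones and, for a Markovian object, the gain from leaving a greedy profile. The latter bound is the exact worst case, over all finite Markov chains, for every period-dependent rule. Each of the two theorems contains the theorem of \cite{DFShV}.

Section \ref{literature} reviews earlier work, Section \ref{model} defines the game, and Section \ref{example} gives an example. Both theorems are proved in Section \ref{results}. Section \ref{extensions} treats overlooking, infinitely many states and a weaker equilibrium requirement. Section \ref{conclusion} concludes.

\subsection{Related literature}\label{literature}

Pollock \cite{Pollock} studied one searcher and a Markovian target, and Nakai \cite{Nakai} studied two competing searchers and a static one. The book \cite{AG} gives general background. Recent models of competitive search include \cite{AB} and \cite{ENS}. Games in which a coin toss selects the next mover are analysed in \cite{PSSW}.

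The closest work is \cite{DFShV}. We take from it the model, the Markov chain of our example, and the idea that a greedy player secures his probability of being active. That paper also allows history-dependent motion and overlooking. Duvocelle, Flesch, Staudigl and Vermeulen \cite{DFStV} consider two players who alternate. They show that the game has a value and subgame perfect $\varepsilon$-optimal strategies, but not always optimal ones.

Sequences whose predictive probabilities are martingales appear in Kallenberg \cite{Kallenberg}. Berti, Pratelli and Rigo \cite{BPR} call them conditionally identically distributed. The invariance of their marginal law under predictable stopping, and the urn examples, come from this literature. Our condition is a variant that applies to a player only from his first turn on. The overlap estimate behind the factor $1/2$ in Theorem \ref{bounds} is in the spirit of the analysis of the greedy algorithm by Fisher, Nemhauser and Wolsey \cite{FNW}.

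\subsection{The Model}\label{model}

\textbf{The Game.} The set of states is $S=\{1,\dots,n\}$ with $n\ge2$. The set $I$ of players is finite or countably infinite. In period $t=1,2,\dots$ a player $i_t$ is drawn and searches a state $s_t$, and everybody observes $(i_t,s_t)$. If the object is in $s_t$, player $i_t$ wins. Otherwise the object moves and play continues. Each player maximizes his probability of winning.

An \emph{activation rule} $q$ assigns a distribution $q(h)=(q_i(h))_{i\in I}$ to every finite sequence $h=(i_1,s_1,\dots,i_{t-1},s_{t-1})$. After $h$, player $i_t$ is drawn from $q(h)$, independently of the object. The rule is \emph{exogenous} if $q(h)$ depends only on $i_1,\dots,i_{t-1}$. An exogenous rule amounts to a law for the \emph{order of play} $(i_t)_{t\ge1}$.

\textbf{Histories \& Environments.} A sequence $h$ as above is a \emph{history} in period $t$ if each of its draws has positive probability under $q$. The players who occur in $h$ are its \emph{incumbents}, and they form the finite set $A(h)$. A \emph{turn} is a pair $(h,j)$, where $h$ is a history and $q_j(h)>0$.

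An \emph{environment} gives, for each history $h$, the conditional distribution $z_h$ of the object's current position. Any family $(z_h)$ is allowed, which covers history-dependent motion. The environment is \emph{Markovian} if it comes, by Bayes' rule, from an initial distribution $\pi$ and transition matrices $P_1,P_2,\dots$ as in \cite{DFShV}. A history $h$, or a turn $(h,j)$, is \emph{possible} if no search in $h$ was sure to succeed. Beliefs and actions at other histories are arbitrary and play no role.

\textbf{Strategies.} A strategy $\sigma_i$ chooses a distribution $\sigma_i(h)$ on $S$ at each turn $(h,i)$. Put $z^*_h=\max_s z_h(s)$. A state $s$ is \emph{greedy} at $h$ if $z_h(s)=z_h^*$. A strategy is greedy if it uses only greedy states at all possible turns.

\textbf{Winning probabilities.} Under a profile $\sigma$, let $u_i(\sigma)(h)$ and $u_i(\sigma)(h,j)$ be the probabilities that player $i$ wins from history $h$ and from turn $(h,j)$. Thus $u_i(\sigma)(h)=\sum_jq_j(h)u_i(\sigma)(h,j)$ and
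\begin{equation}\label{rec}
u_i(\sigma)(h,j)=\sum_{s\in S}\sigma_j(h)(s)\Big[z_h(s)\one_{\{i=j\}}+(1-z_h(s))\,u_i(\sigma)(h,j,s)\Big].
\end{equation}

\textbf{Subgame perfect equilibrium.} The \emph{regret} of $\sigma$ at a turn $(h,i)$ is
\[\sup_{\sigma_i'}u_i(\sigma'_i,\sigma_{-i})(h,i)-u_i(\sigma)(h,i).\]
The profile is a subgame perfect equilibrium (SPE) if its regret is zero at all possible turns. This is equivalent to the usual one-shot condition:

\textbf{(OS)} At each possible turn $(h,i)$, the distribution $\sigma_i(h)$ is supported on maximizers of
\[v(s)=z_h(s)+(1-z_h(s))\,u_i(\sigma)(h,i,s).\]

Necessity is clear. Conversely, (OS) implies by induction that deviating during $N$ periods only is not profitable. Hence, under any deviation, the probability of winning within $N$ periods is at most $u_i(\sigma)(h,i)$. Now let $N\to\infty$.

In particular, a profile that satisfies (OS) from some period on can be \emph{completed backwards} to an SPE, by choosing maximizers in the earlier periods in reverse order.

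The histories in \cite{DFShV} list only the searches. For constant $q$ and a Markovian environment this changes nothing: if a profile ignores the names of past searchers then so does $v$, and (OS) is the same condition in both formulations.

\textbf{Neutral and contested rules.} We call $q$ \emph{neutral} if the following two conditions hold.
\begin{itemize}
\item[(N1)] For each turn $(h,j)$ and each $i\in A(h)\cup\{j\}$, the number $q_i(h,j,s)$ does not depend on $s$. We denote it by $q_i(h,j)$.
\item[(N2)] For each history $h$ and each $i\in A(h)$, we have $\sum_j q_j(h)\,q_i(h,j)=q_i(h)$.
\end{itemize}
We call $q$ \emph{contested} if $q_j(h,j,s)<1$ for each turn $(h,j)$ and each state $s$.

With at least two players, the following rules are neutral and contested.
\begin{itemize}
\item An unknown, strictly positive vector of activation probabilities is drawn once from a common prior, and $q(h)$ is its posterior mean. A degenerate prior gives the model of \cite{DFShV}.
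\item The initial probabilities are positive, and $q_i(h,j,s)=(1-\alpha(h))q_i(h)+\alpha(h)\one_{\{i=j\}}$. Here $\alpha(h)\in[0,1)$ is any function of past players and past searches. P\'olya urns are a special case.
\item There are infinitely many players, who enter as in the Chinese restaurant process with parameter $\theta>0$. After $t$ periods, an incumbent with $k$ past turns is drawn with probability $k/(t+\theta)$. The lowest-numbered player who has not yet moved is drawn with probability $\theta/(t+\theta)$.
\end{itemize}

\subsection{An illustrative example}\label{example}

Take two players and the following chain from \cite{DFShV}:
\[\pi=(\tfrac12,\tfrac12),\qquad P_t=\begin{pmatrix}1/2&1/2\\1&0\end{pmatrix}\quad\text{for all }t.\]
After a failed search in state 1, the object is certain to be in state 1 in the next period. After a failed search in state 2, the belief is again uniform. So state 1 is always greedy.

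Suppose that player 1 is active in period 1 and that all later searches are in state 1. Let $\rho_1$ and $\rho_2$ be his probabilities of being active one and two periods later. Both of his actions are greedy, and they yield
\[v(1)=\tfrac12+\tfrac12\rho_1,\qquad v(2)=\tfrac12+\tfrac14\rho_1+\tfrac14\rho_2 .\]

\textbf{Case 1.} The active player is drawn from a P\'olya urn. It starts with one ball for each player, and each drawn ball is returned with a copy. Then $\rho_1=\rho_2=2/3$, and both actions yield $5/6$.

\textbf{Case 2.} The previous searcher is always drawn again with probability $2/3$. Then $\rho_1=2/3$ and $\rho_2=5/9$, so $v(2)=29/36<5/6=v(1)$. The greedy profile that starts with state 2 is not an equilibrium.

Both rules favour the player who has just moved. In Case 2 the advantage fades on average, so he cares about when the object is found. Neutrality excludes this concern.

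\section{Greedy strategies and subgame perfect equilibria}\label{results}

We first determine what greedy play secures to an incumbent.

\begin{prop}\label{guarantee}
Let $q$ be neutral. Consider any environment, a possible history $h$, an incumbent $i\in A(h)$ and a profile $\sigma$. If $\sigma_i$ is greedy, then $u_i(\sigma)(h)\ge q_i(h)$. If $\sigma_j$ is greedy for all $j\ne i$, then $u_i(\sigma)(h)\le q_i(h)$.
\end{prop}

\textsc{Proof.} Let $t$ be the period of $h$. Define the \emph{virtual play} by $h_t=h$ and $h_{r+1}=(h_r,i_r,s_r)$, where $i_r$ is drawn from $q(h_r)$ and $s_r$ from $\sigma_{i_r}(h_r)$. This process never stops, and $\E$ denotes expectation with respect to it. Put
\[p_r=\prod_{k=t}^{r-1}\big(1-z_{h_k}(s_k)\big),\qquad m_r=p_r\,z^*_{h_r}.\]
So $p_r$ is the probability that the searches in periods $t,\dots,r-1$ fail. Both $p_r$ and $m_r$ are functions of $h_r$.

\textsc{Step 1.} For any activation rule, every virtual play satisfies
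\begin{equation}\label{mass}
\sum_{r\ge t}m_r\ge1 .
\end{equation}
Moreover, if all players in a set $C\subseteq I$ are greedy, then
\begin{equation}\label{rep}
\sum_{j\in C}u_j(\sigma)(h)=\E\sum_{r\ge t}m_r\one_{\{i_r\in C\}} .
\end{equation}

\textsc{Proof of Step 1.} We have $m_r\ge p_r-p_{r+1}$, which gives \eqref{mass} if $p_r\to0$. Otherwise the series diverges, because $m_r\ge p_r/n$. Given the virtual play, the object is found in period $r$ with probability $p_rz_{h_r}(s_r)$. This equals $m_r$ when $i_r\in C$, which gives \eqref{rep}.

\textsc{Step 2.} The two inequalities hold.

\textsc{Proof of Step 2.} For a nonnegative sequence $(x_r)$ with sum at least $\lambda$, define its \emph{truncation at} $\lambda$ by
\[\bar x_r=\min\Big\{x_r,\ \Big(\lambda-\sum_{k<r}x_k\Big)^+\Big\}.\]
It has sum $\lambda$, satisfies $0\le\bar x_r\le x_r$, and $\bar x_r$ depends only on the terms up to $r$. Let $(\bar m_r)$ be the truncation of $(m_r)$ at 1.

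Take $C=\{i\}$ for the first inequality and $C=I\setminus\{i\}$ for the second. By (N1) and (N2), $c_r=\sum_{j\in C}q_j(h_r)$ is a bounded martingale. Hence $c_r=\E[c_\infty\mid h_r]$, where $c_\infty$ is its limit. Since $m_r$ and $\bar m_r$ are functions of $h_r$, formula \eqref{rep} gives
\[\sum_{j\in C}u_j(\sigma)(h)=\E\sum_r m_rc_r\ \ge\ \E\sum_r\bar m_rc_r=\E\Big[c_\infty\sum_r\bar m_r\Big]=c_t .\]
For $C=\{i\}$ this is the first inequality. For $C=I\setminus\{i\}$ it says that the opponents of $i$ win with probability at least $1-q_i(h)$, which gives the second. \qed

\begin{theorem}\label{main}
Fix $S$, $I$ and an arbitrary activation rule $q$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] The rule $q$ is neutral and contested.
\item[\rm(b)] In every environment, the SPEs are exactly the greedy profiles.
\item[\rm(c)] In every Markovian environment, every SPE is greedy.
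\end{itemize}
The following are also equivalent.
\begin{itemize}
\item[\rm(a$'$)] The rule $q$ is neutral.
\item[\rm(b$'$)] In every environment, every greedy profile is an SPE.
\item[\rm(c$'$)] In every Markovian environment, every greedy profile is an SPE.
\end{itemize}
\end{theorem}

\textsc{Proof.} Clearly (b) implies (c), and (b$'$) implies (c$'$). Steps 1--3 show that (a$'$) implies (b$'$) and that (a) implies (b). Step 4 shows that (c$'$) implies (a$'$). Steps 5 and 6 show that (c) implies (a).

\textsc{Step 1.} If $q$ is neutral, every greedy profile $\sigma$ is an SPE.

\textsc{Proof of Step 1.} Let $(h,i)$ be a possible turn. Player $i$ is an incumbent at $(h,i,s)$. By Proposition \ref{guarantee}, $u_i(\sigma)(h,i,s)=q_i(h,i)$ whenever $z_h(s)<1$. Hence, for all $s$,
\begin{equation}\label{affine}
v(s)=q_i(h,i)+\big(1-q_i(h,i)\big)z_h(s).
\end{equation}
Every greedy state maximizes this expression, so (OS) holds.

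\textsc{Step 2.} If $q$ is neutral and $\sigma$ is an SPE, then $u_i(\sigma)(h)=q_i(h)$ for every possible history $h$ and every $i\in A(h)$.

\textsc{Proof of Step 2.} Define the surplus of the incumbents by
\[W(h)=\sum_{i\in A(h)}\big[u_i(\sigma)(h)-q_i(h)\big].\]
Any player can switch to a greedy strategy, so at a possible history each term is nonnegative by Proposition \ref{guarantee}. It suffices to prove $W(h)\le0$.

Fix a possible $h$. For each turn $(h,j)$ and each $i\in A(h)\cup\{j\}$, put
\[f_i(j)=z^*_h\one_{\{i=j\}}+(1-z_h^*)\,q_i(h,j).\]
By (N2), $\sum_jq_j(h)f_i(j)=q_i(h)$ for $i\in A(h)$. Also $u_j(\sigma)(h,j)\ge f_j(j)$, whether or not $j\in A(h)$. Indeed, player $j$ can play greedily from $(h,j)$ on, and he is an incumbent after this turn. Therefore
\begin{align*}
W(h)&=\sum_jq_j(h)\sum_{i\in A(h)}\big[u_i(\sigma)(h,j)-f_i(j)\big]\\
&\le\sum_jq_j(h)\sum_{i\in A(h)\cup\{j\}}\big[u_i(\sigma)(h,j)-f_i(j)\big].
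\end{align*}
Let $Q_j=\sum_{i\in A(h)\cup\{j\}}q_i(h,j)\le1$. By \eqref{rec}, the last inner sum equals
\[\sum_s\sigma_j(h)(s)\Big[(1-z_h(s))\,W(h,j,s)-\big(z^*_h-z_h(s)\big)(1-Q_j)\Big].\]
The subtracted term is nonnegative, so
\[W(h)\le\sum_jq_j(h)\sum_s\sigma_j(h)(s)\,(1-z_h(s))\,W(h,j,s).\]
Iterating along the virtual play from $h$, we get for every later period $r$
\[W(h)\le\E\big[p_rW(h_r)\big]\le\E\Big[p_r\sum_{i\in I}u_i(\sigma)(h_r)\Big].\]
The right side is the probability, starting from $h$, that the game ends with a win in period $r$ or later. It is the tail of a convergent series, so it tends to 0.

\textsc{Step 3.} If $q$ is neutral and contested, every SPE is greedy.

\textsc{Proof of Step 3.} By Step 2, formula \eqref{affine} holds for every SPE. As $q_i(h,i)<1$, only greedy states maximize $v$.

\medskip
For the converses we use two families of Markovian \emph{test environments}, indexed by a period $t$ and by states $a\ne b$.
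\begin{itemize}
\item In $\mathcal T(t)$, the positions in periods $1,\dots,t$ are independent and uniform on $S$. From period $t+1$ on, the object rests in state 1.
\item In $\mathcal T(t,a,b)$, the positions in periods $1,\dots,t$ are independent. They are uniform on $S$ before period $t$, and uniform on $\{a,b\}$ in period $t$. Between periods $t$ and $t+1$, an object in $a$ stays there, and an object in $b$ moves to $a$ or $b$ with equal probabilities. From period $t+2$ on, the object rests in state 1.
\end{itemize}

\textsc{Step 4.} If every greedy profile is an SPE in every test environment, then $q$ is neutral.

\textsc{Proof of Step 4.} Consider an environment in which all greedy profiles are SPEs. Call a turn $(h,j)$ \emph{tied} if all searches in $h$ were greedy, and there are at least two greedy states at $h$ and at each earlier history along $h$. A tied turn is possible and has $z_h^*\le1/2$. We claim:

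$(*)$ If $(h,j)$ is tied, $\sigma$ is greedy and $i\in A(h)\cup\{j\}$, then $u_i(\sigma)(h,j,s)$ is the same for all states $s$ that are greedy at $h$.

First let $i=j$. Changing $\sigma$ at $(h,j)$ to any greedy state gives a greedy profile, hence an SPE. So all greedy states maximize $v$. They have the same success probability $z_h^*<1$, and $(*)$ follows.

Now let $i\in A(h)$. Choose an initial segment $(g,i,c)$ of $h$, and a state $c'\ne c$ that is greedy at $g$. For $s$ greedy at $h$, obtain $\sigma^s$ from $\sigma$ by prescribing the recorded search at each turn along $h$, and $s$ at $(h,j)$. This profile is greedy. The first case, applied to the tied turn $(g,i)$, gives
\[u_i(\sigma^s)(g,i,c)=u_i(\sigma^s)(g,i,c')=u_i(\sigma)(g,i,c').\]
The right side does not depend on $s$. The profiles $\sigma^s$ differ only at $(h,j)$. They reach this turn from $(g,i,c)$ with positive probability, and they have the same success probability there. So the left side equals $\alpha+\beta\,u_i(\sigma)(h,j,s)$, where $\alpha$ and $\beta>0$ do not depend on $s$. This proves $(*)$.

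Let $(h,j)$ be any turn, $t$ its period, and $i\in A(h)\cup\{j\}$. This turn is tied in $\mathcal T(t)$ and in $\mathcal T(t,a,b)$. In $\mathcal T(t)$ all states are greedy at $h$, and a greedy search in period $t+1$ surely succeeds. So $u_i(\sigma)(h,j,s)=q_i(h,j,s)$ for greedy $\sigma$, and $(*)$ gives (N1).

In $\mathcal T(t,a,b)$, put $h'=(h,j,a)$. After $(h,j,b)$ the object is known to be in $a$. After $h'$ the belief is uniform on $\{a,b\}$, and the position is known one period later. Using (N1), we find for greedy $\sigma$
\[u_i(\sigma)(h,j,b)=q_i(h'),\qquad u_i(\sigma)(h')=\tfrac12q_i(h')+\tfrac12\sum_kq_k(h')\,q_i(h',k).\]
By $(*)$ these numbers agree, which is (N2) at $h'$. Every nonempty history arises as such an $h'$, and the empty history has no incumbents.

\textsc{Step 5.} If $q$ is not neutral, some Markovian environment has an SPE that is not greedy.

\textsc{Proof of Step 5.} By Step 4, some greedy profile $\sigma$ violates (OS) in some test environment. There is no violation once the object rests in state 1, since the active player then wins at once. So we can choose a violating turn $(g,i)$ whose period $r$ is maximal. At this turn, let $d$ maximize $v$, and let $c$ be a greedy state with $v(c)<v(d)$.

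If $d$ is not greedy, keep $\sigma$ after period $r$ and complete it backwards, choosing $d$ at $(g,i)$. This is the required SPE.

Suppose that $d$ is greedy, so that $c$ and $d$ are equally likely at $g$. There are two ways in which this can happen.
\begin{itemize}
\item We have $r\le t$, and $z_g$ is the law of the independent position in period $r$.
\item The environment is $\mathcal T(t,a,b)$, we have $r=t+1$, and the last search in $g$ was $a$. Then $z_g$ is row $b$ of $P_t$. (After any other last search, $z_g(a)$ is $1$ or $3/4$.)
\end{itemize}
In this law or row, move a small mass $\eta>0$ from $d$ to $c$. The new environment is Markovian, $g$ is still possible, and $c$ is the only greedy state at $g$.

The beliefs in the subgames at $(g,i,c)$ and $(g,i,d)$ are unchanged. If $r=t$ in $\mathcal T(t,a,b)$, this is because a failed search in $c$ or $d$ reveals the position in period $t$. In all other cases the positions after period $r$ are independent of the earlier ones.

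Keep $\sigma$ in these two subgames, where it satisfies (OS) by the choice of $r$. Elsewhere, prescribe state 1 once the object rests there, and complete backwards. The result is an SPE. For small $\eta$ we still have $v(c)<v(d)$, so this SPE does not choose $c$ at $(g,i)$. It is therefore not greedy.

\textsc{Step 6.} If $q$ is neutral but not contested, some Markovian environment has an SPE that is not greedy.

\textsc{Proof of Step 6.} Take a turn $(h,i)$ with $q_i(h,i)=1$. Let the positions be independent, with a common law that has full support and is not uniform. Every history is then possible. Prescribe greedy play after the period of $h$, which satisfies (OS) by Step 1. By \eqref{affine}, $v(s)=1$ for all $s$ at $(h,i)$. So we may complete backwards with a state that is not greedy at $(h,i)$. \qed

For two natural classes of rules, the criterion takes a simple form. The first class consists of the rules that depend on the history in the sense of \cite{DFShV}.

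\begin{cor}\label{classes}
Let $|I|\ge2$ and let all activation probabilities be positive.
\begin{itemize}
\item[\rm(i)] If $q(h)$ depends only on the sequence of past searches, then statement {\rm(b)} of Theorem \ref{main} holds if and only if $q$ is constant from period 2 on.
\item[\rm(ii)] If $q$ is exogenous and the order of play is stationary, then statement {\rm(b)} holds if and only if the order of play is exchangeable.
\end{itemize}
\end{cor}

\textsc{Proof.} The rule is contested, so only neutrality is at issue. In both parts the stated condition clearly implies neutrality. Conversely, assume that $q$ is neutral.

(i) Any player can be active in any period. So (N1) shows that $q(s_1,\dots,s_t)$ does not depend on $s_t$. For $t\ge2$, any player can be an incumbent in period $t$, so (N2) gives $q(s_1,\dots,s_t)=q(s_1,\dots,s_{t-1})$. The claim follows by induction.

(ii) A stationary sequence is exchangeable if $(i_1,\dots,i_k,i_{k+1})$ and $(i_1,\dots,i_k,i_{k+2})$ have the same law for all $k\ge0$; see \cite[Proposition 2.1]{Kallenberg} and \cite[Section 1]{BPR}. Fix $w\in I^k$ and $i\in I$, and let $B_m$ be the event $(i_{m+1},\dots,i_{m+k})=w$. By stationarity,
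\[\delta=\Prob(B_m,\ i_{m+k+1}=i)-\Prob(B_m,\ i_{m+k+2}=i)\]
does not depend on $m$. By (N2), the contributions of the event $i\in\{i_1,\dots,i_{m+k}\}$ cancel. So $|\delta|$ is at most the probability that the first turn of $i$ falls in period $m+k+1$ or $m+k+2$. This tends to 0 as $m\to\infty$. Hence $\delta=0$. \qed

We now turn to exogenous rules that need not be neutral. Fix a sequence $w=(i_1,\dots,i_t)$ of positive probability. Call an almost surely finite random period $\tau>t$ \emph{predictable} if each event $\{\tau=r\}$ is determined by $i_1,\dots,i_{r-1}$ and by randomness independent of the order of play. For each player $j$, define
\[L_j(w)=\inf_\tau\Prob(i_\tau=j\mid w),\qquad U_j(w)=\sup_\tau\Prob(i_\tau=j\mid w),\]
where $\tau$ ranges over the predictable periods.

\begin{theorem}\label{bounds}
Let $q$ be exogenous. Consider possible turns $(h,i)$ whose sequence of active players is $w=(i_1,\dots,i_t)$, where $i_t=i$.
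\begin{itemize}
\item[\rm(a)] In every environment, each state $s$ that an SPE uses at $(h,i)$ satisfies
\[\big(z^*_h-z_h(s)\big)\big(1-L_i(w)\big)\le1-\sum_{j\in I}L_j(w).\]
\item[\rm(b)] Let $R(w)$ be the supremum of the regret at such turns, over all finite state sets, all Markovian environments and all greedy profiles. Then
\[\frac12\sup_{r,r'>t}\big[\Prob(i_r=i\mid w)-\Prob(i_{r'}=i\mid w)\big]\ \le\ R(w)\ \le\ \frac12\big[U_i(w)-L_i(w)\big].\]
\item[\rm(c)] If the activation probabilities $q_{j,r}$ depend only on the period $r$, then
\[R(w)=\frac12\Big(\sup_{r>t}q_{i,r}-\inf_{r>t}q_{i,r}\Big).\]
\end{itemize}
\end{theorem}

For constant $q$, the right sides in (a) and (c) vanish, and we recover the theorem of \cite{DFShV}. For the alternating order of \cite{DFStV}, we get $R(w)=1/2$.

\textsc{Proof.} We condition on $w$ throughout and drop it from the notation. Let $\xi=(\xi_r)$ be independent uniform random variables, independent of the order of play. We generate all virtual plays from the same order of play, using $\xi_r$ to carry out the mixed action of period $r$. Then $m_r$ is a function of $(\xi,i_1,\dots,i_{r-1})$. Formulas \eqref{mass} and \eqref{rep} hold, with the same proof, when the virtual play starts at a turn.

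\textsc{Step 1.} Let $x_r\ge0$, for $r>t$, be functions of $(\xi,i_1,\dots,i_{r-1})$ whose sum is a constant $\lambda$. Then
\begin{equation}\label{stop}
\lambda L_j\le\E\sum_{r>t}x_r\one_{\{i_r=j\}}\le\lambda U_j .
\end{equation}

\textsc{Proof of Step 1.} We may assume $\lambda>0$. Let $V$ be uniform on $[0,1)$ and independent of everything else. Let $\tau$ be the first $r$ with $x_{t+1}+\dots+x_r>\lambda V$. Then $\tau$ is predictable, and the middle term equals $\lambda\Prob(i_\tau=j)$.

\textsc{Step 2.} Statement (a) holds.

\textsc{Proof of Step 2.} Suppose that player $j$ is greedy from a possible history $(h,i,s')$ on. Apply \eqref{rep} with $C=\{j\}$, truncate $(m_r)$ at 1, and use \eqref{stop}. This shows that he wins with probability at least $L_j$. Hence an SPE $\sigma$ gives every player $j$ at least $L_j$ at this history. With $\gamma=1-\sum_jL_j\ge0$, we obtain
\[L_i\le u_i(\sigma)(h,i,s')\le L_i+\gamma .\]
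Comparing $s$ with a greedy state in (OS) gives
\[z_h(s)+(1-z_h(s))(L_i+\gamma)\ge z_h^*+(1-z^*_h)L_i .\]
Thus $(z_h^*-z_h(s))(1-L_i)\le(1-z_h(s))\gamma\le\gamma$.

\textsc{Step 3.} Let the environment be Markovian, let $\sigma$ be greedy, and let $\sigma'=(\sigma'_i,\sigma_{-i})$. Let $(m_r)$ and $(m'_r)$ be the weights of the virtual plays of $\sigma$ and $\sigma'$ from $(h,i)$. Then
\[\sum_{r\ge t}m_r=1\qquad\text{and}\qquad\sum_{r\ge t}\min\{m_r,m'_r\}\ge\frac12 .\]

\textsc{Proof of Step 3.} Fix the order of play and $\xi$, so that the two sequences of searches $(s_r)$ and $(s'_r)$ are deterministic. Let $\mu$ be the law of the object's trajectory $(Y_r)$, given that the searches in $h$ failed. As the environment is Markovian, the same law serves for both plays. Let $T$ be the first $r\ge t$ with $Y_r=s_r$, and $T'$ the first $r\ge t$ with $Y_r=s'_r$. By Bayes' rule,
\[m_r=\max_s\mu(Y_r=s,\ T\ge r),\qquad m'_r=\max_s\mu(Y_r=s,\ T'\ge r).\]
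Since $\sigma$ is greedy, $m_r=\mu(T=r)$. Together with \eqref{mass}, this gives $\sum_rm_r=1$, and $T$ is finite almost surely.

Put $T''=\min\{T,T'\}$. For every state $s$, we have $\mu(Y_r=s,\ T''\ge r)\le\min\{m_r,m'_r\}$. Taking $s=s_r$ and $s=s'_r$, we get $\mu(T''=r)\le2\min\{m_r,m'_r\}$. Summing over $r$ proves the claim.

\textsc{Step 4.} The upper bound in (b) holds.

\textsc{Proof of Step 4.} Keep the notation of Step 3, and put $\kappa=\max\{\frac12,z_h^*\}$. Since $m_t=m'_t=z^*_h$, the sequence $\min\{m_r,m'_r\}$ has sum at least $\kappa$. Let $(k_r)$ be its truncation at $\kappa$, so that $k_t=z_h^*$.

Put $x_r=m_r-k_r$. Let $(y_r)$ be the truncation of $(m'_r-k_r)$ at $1-\kappa$, which exists by \eqref{mass}. Both $(x_r)$ and $(y_r)$ vanish at $r=t$ and satisfy the assumptions of Step 1 with $\lambda=1-\kappa$.

Write $J_r=\one_{\{i_r=i\}}$. By \eqref{rep}, $u_i(\sigma)(h,i)=\E\sum_r(k_r+x_r)J_r$. Under $\sigma'$ the opponents of $i$ are greedy. Since $k_r+y_r\le m'_r$ and $\sum_r(k_r+y_r)=1$, formula \eqref{rep} gives
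\[u_i(\sigma')(h,i)\le1-\E\sum_rm'_r(1-J_r)\le\E\sum_r(k_r+y_r)J_r .\]
By \eqref{stop}, the gain from the deviation is at most
\[\E\sum_{r>t}(y_r-x_r)J_r\le(1-\kappa)(U_i-L_i)\le\tfrac12(U_i-L_i).\]

\textsc{Step 5.} The lower bound in (b) and statement (c) hold.

\textsc{Proof of Step 5.} Fix periods $r_1,r_2>t$, and take $S=\{1,2\}\times\{1,\dots,N\}$. The positions in periods $1,\dots,t$ are independent. They are uniform on $S$ before period $t$, and uniform on $\{(1,1),(2,1)\}$ in period $t$. Afterwards the first coordinate, say $k$, never changes. The second coordinate equals 1 in period $r_k$, and is redrawn uniformly in every other period after $t$.

At $(h,i)$, both $(1,1)$ and $(2,1)$ are greedy, and a failed search in either of them reveals $k$. After that, a greedy search succeeds with probability $1/N$ before period $r_k$, and surely in period $r_k$. So, under a greedy continuation,
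\[v\big((3-k,1)\big)\longrightarrow\tfrac12+\tfrac12\Prob(i_{r_k}=i)\qquad\text{as }N\to\infty .\]
A greedy profile that chooses $(1,1)$ therefore has regret at least $\frac12[\Prob(i_{r_1}=i)-\Prob(i_{r_2}=i)]-o(1)$. This proves the lower bound.

In case (c), $\Prob(i_\tau=i)=\sum_{r>t}\Prob(\tau=r)\,q_{i,r}$ for every predictable $\tau$. Hence $L_i=\inf_{r>t}q_{i,r}$ and $U_i=\sup_{r>t}q_{i,r}$, and the two bounds in (b) coincide. \qed

\section{Extensions \& Variations}\label{extensions}

We now vary the assumptions and examine which conclusions survive.

\subsection{Extensions that preserve the characterization}

$\bullet$ \textbf{Overlooking.} Suppose that a search in $s$ misses an object located there with probability $\delta_s<1$. As in \cite{DFShV}, read $z_h(s)$ as the probability that the search succeeds. Then $z_h^*\ge\min_s(1-\delta_s)/n$, so \eqref{mass} still holds. Proposition \ref{guarantee} and Steps 1--3 of Theorem \ref{main} need nothing else from the environment. So for a neutral and contested rule, the SPEs are again the greedy profiles.

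$\bullet$ \textbf{Infinitely many states.} It is observed in \cite{DFShV} that the characterization can fail for countably infinite $S$, because the object may spread out too fast. Call a Markov chain $(Y_r)$ on a countable set \emph{searchable} if, for every period $t$ and every $\varepsilon>0$, there are states $b_t,b_{t+1},\dots$ with
\[\Prob(Y_r=b_r\text{ for some }r\ge t)>1-\varepsilon .\]
Examples are a static object, a deterministic motion from an unknown starting point, and any irreducible recurrent time-homogeneous chain.

\begin{prop}
For a searchable chain and a neutral and contested rule, the SPEs are exactly the greedy profiles.
\end{prop}

\textsc{Proof.} Greedy states exist, since $z_h$ is a probability vector. As above, it suffices to check \eqref{mass}, and only for virtual plays with $\lim p_r>0$. For such a play, let $Z$ be the event that the trajectory avoids all its searches, including those in the initial history. Then $\Prob(Z)>0$. For any $t'\ge t$, searchability from period $t'$ with $\varepsilon=\Prob(Z)/2$ gives states $b_r$ such that
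\[\tfrac12\Prob(Z)\le\sum_{r\ge t'}\Prob(Y_r=b_r,\ Z)\le\sum_{r\ge t'}m_r .\]
The tails of $\sum_rm_r$ do not tend to 0, so the series diverges. \qed

$\bullet$ \textbf{A single test chain.} For an exogenous rule, statement (c$'$) of Theorem \ref{main} only has to be checked for the chain of Section \ref{example}. Indeed, suppose that all greedy profiles are SPEs for this chain. Every turn $(h,j)$ at which only state 2 has been searched is tied. Apply $(*)$ to the profile that always searches state 1. The last computation in Step 4 of that theorem, with $a=2$ and $b=1$, gives (N2) at $(h,j,2)$. As the rule ignores the searches, it is neutral.

\subsection{A variation that changes the criterion}

$\bullet$ \textbf{One greedy equilibrium.} One may ask only that some greedy profile be an SPE. The answer shows which part of neutrality is needed even when there are no ties.

\begin{prop}\label{weak}
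For an exogenous rule, the following are equivalent.
\begin{itemize}
\item[\rm(i)] For each $w=(i_1,\dots,i_t)$ of positive probability, with $t\ge1$, the number $\rho_k=\Prob(i_{t+k}=i_t\mid w)$ is the same for all $k\ge1$.
\item[\rm(ii)] Every Markovian environment with finitely many states has a greedy SPE.
\item[\rm(iii)] In every two-state Markovian environment with a unique greedy profile, this profile is an SPE.
\end{itemize}
\end{prop}

\textsc{Proof.} Assume (i), and let all players choose the lowest-numbered greedy state. After a possible history $(h,i,s)$ in period $t+1$, the searches then form a deterministic sequence. So the period $T$ of discovery is independent of the order of play, and it is finite almost surely. Player $i$ wins with probability $\sum_k\Prob(T=t+k)\rho_k=\rho_1$, whatever $s$ is. Hence (OS) holds, which proves (ii). Clearly (ii) implies (iii).

Assume (iii), and fix $w$ and $\alpha,\beta\in(\frac12,1)$. Let the positions in periods $1,\dots,t$ be independent, with law $(\frac23,\frac13)$ before period $t$ and law $(\frac12+\eta,\frac12-\eta)$ in period $t$, where $0<\eta<\frac12$. From then on, the object switches from 2 to 1 with probability $\alpha$, and from 1 to 2 with probability $\beta$. The greedy profile is unique.

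After a failed search in state 1 in period $t$, this profile keeps searching state 1, with success probability $\alpha$ each time. After a failed search in state 2, it keeps searching state 2, with success probability $\beta$. With $F(x)=\sum_{k\ge1}x(1-x)^{k-1}\rho_k$, condition (OS) in period $t$ reads
\[\tfrac12+\eta+(\tfrac12-\eta)F(\alpha)\ \ge\ \tfrac12-\eta+(\tfrac12+\eta)F(\beta).\]
Letting $\eta\to0$ gives $F(\alpha)\ge F(\beta)$. As $\alpha$ and $\beta$ are arbitrary, $F$ equals a constant $c$ on $(\frac12,1)$. Thus $\sum_k\rho_ky^{k-1}=c/(1-y)$ for $0<y<\frac12$, and so $\rho_k=c$ for all $k$. \qed

With two players, the two activation probabilities add up to one, so (i) is equivalent to neutrality. For two players and an exogenous rule, neutrality is therefore necessary even for this weaker conclusion.

In general (i) is strictly weaker. Take four players and a Markovian order of play with a uniform first draw. The next draw has law $(\frac14,\frac14,\frac38,\frac18)$ after player 1, law $(\frac14,\frac14,\frac18,\frac38)$ after player 2, and is uniform after players 3 and 4. All diagonal entries of this transition matrix equal $1/4$, and so do all entries of its square. Hence $\rho_k=1/4$ for all $k$. But after the players $(3,1)$, the incumbent 3 has probability $3/8$ in the next period and $1/4$ in the one after. So (N2) fails.

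\section{Conclusion}\label{conclusion}

We have determined the history-dependent activation rules for which the subgame perfect equilibria coincide with the greedy profiles under every motion of the object on a finite set. They are the neutral and contested rules (Theorem \ref{main}). For exogenous rules we bounded the distance of equilibrium actions from greedy ones and, for a Markovian object, the regret of greedy play. For period-dependent rules we found the worst-case regret exactly (Theorem \ref{bounds}).

Two questions remain open. One is the exact value of $R(w)$ when the bounds in Theorem \ref{bounds}(b) differ. The other is to describe the equilibria for one given chain when the rule is not neutral.

\end{document}
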